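# OPTIMAL UNIFORM ENTROPY CONDITIONS FOR U-PROCESSES WITH A TIGHT LIMIT

Claude

*Autonomous unpublished manuscript*

Consider a U-process indexed by a countable class of symmetric kernels of any fixed order, with uniform entropy $H$, whose Hoeffding projections of orders $1,\dots,r-1$ vanish. Suppose that the envelope is square integrable and that $\int_0^1\varepsilon H(\varepsilon)^r\,d\varepsilon<\infty$. We prove that the standardized process converges in distribution if and only if its limiting Gaussian chaos has a tight version. The classical uniform entropy theorem needs the stronger condition $\int_0^1H(\varepsilon)^{r/2}\,d\varepsilon<\infty$. If the envelope has a moment of order greater than two, $\varepsilon^2H(\varepsilon)^r\to0$ suffices. These are the ends of a scale of conditions, one for each logarithmic moment of the envelope. Each condition is best possible among entropy bounds of regular growth.

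*Key words and phrases.* U-statistics, functional limit theorems, Gaussian chaos, uniform entropy, maximal inequalities.

## 1. Introduction.

A U-process cannot converge in distribution unless the process determined by its limiting finite dimensional distributions (fidis) has well-behaved sample paths. The usual entropy conditions do two jobs: they make the limit well behaved, and they force the U-process to approach it. In this paper we determine how large the uniform entropy may be if only the second job is required of it.

Let $\xi_1,\xi_2,\dots$ be independent, with distribution $P$ on a measurable space $X$. Let $\mathscr F$ be a countable class of symmetric measurable functions on $X^m$, with a finite symmetric envelope $F\in\mathscr L^2(P^m)$. Integrals are written as linear functionals, $\mathbb P$ denotes expectation, and a set also stands for its indicator function. Write $S_n(f)$ for the sum of $f(\xi_{i_1},\dots,\xi_{i_m})$ over the $(n)_m$ tuples of distinct indices not exceeding $n$, and similarly for kernels of other orders. The Hoeffding projections are

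$$\pi_kf(x_1,\dots,x_k)=(\delta_{x_1}-P)\otimes\cdots\otimes(\delta_{x_k}-P)\otimes P^{m-k}(f).$$

Fix $r$ with $1\le r\le m$. Say that $\mathscr F$ has *rank at least $r$* if $\pi_kf=0$ almost everywhere for $1\le k<r$ and all $f\in\mathscr F$. For such a class define

$$U_n(f)=n^{r/2}\left[\frac{S_n(f)}{(n)_m}-P^mf\right],\qquad Q(f)=\binom mr I_r(\pi_rf).\tag{1}$$

Here $I_r$ is the multiple Wiener–Itô integral for an isonormal process $W$ on $\mathscr L^2(P)$. The fidis of $U_n$ converge to those of $Q$ [de la Peña and Giné (1999), Section 4.2]. Call $Q$ *tight* if it has a version that is a tight Borel random element of $\ell^\infty(\mathscr F)$.

The covering number $N(\varepsilon,\mu,\mathscr F,F)$ is the least number of closed $\mathscr L^2(\mu)$ balls of radius $\varepsilon(\mu F^2)^{1/2}$, centered in $\mathscr F$, that cover $\mathscr F$. The *uniform entropy* $H(\varepsilon)$ is the supremum of $\log N(\varepsilon,\mu,\mathscr F,F)$ over finitely supported measures $\mu$.

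Nolan and Pollard (1988) proved functional limit theorems for $m=2$ and $r=1,2$, under conditions on the integral of $\log N$ for random measures built from the sample. Arcones and Giné (1993) extended the theory to all orders. In its distribution-free form, the resulting theorem gives convergence of $U_n$ when

$$\int_0^1H(\varepsilon)^{r/2}\,d\varepsilon<\infty;\tag{2}$$

see de la Peña and Giné (1999), Section 5.3. The multiplier and bootstrap theorems of Han (2021) use the same condition. For $m=1$ it is the Koltchinskii–Pollard condition.

Condition (2) implies both that $Q$ is tight and that

$$\int_0^1\varepsilon H(\varepsilon)^r\,d\varepsilon<\infty.\tag{3}$$

We show that these two consequences suffice. The first is also necessary. The second asks only that $\varepsilon H(\varepsilon)^{r/2}$ be square integrable for $d\varepsilon/\varepsilon$, whereas (2) asks that it be integrable.

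More generally, fix $a\ge0$ and suppose that

$$P^mF^2\log^a(e+F)<\infty,\tag{4}$$

$$\lim_{\varepsilon\to0}\varepsilon^2H(\varepsilon)^r=0\quad\text{and}\quad\sup_{0<\delta<1}\int_\delta^1\frac{\varepsilon H(\varepsilon)^r}{[1+\log(\varepsilon/\delta)]^a}\,d\varepsilon<\infty.\tag{5}$$

Theorem 15 states that $U_n$ then converges in distribution if and only if $Q$ is tight. For $a=0$, condition (5) is equivalent to (3). For $a>1$ it reduces to $\varepsilon^2H(\varepsilon)^r\to0$. Theorem 16 shows, for all $m$, $r$ and $a$, that every entropy bound of regular growth that violates (5) admits a counterexample.

The gain over (2) is thus on the logarithmic scale, and no larger gain is possible. For instance, take the degenerate case of Nolan and Pollard, $m=r=2$, with $H(\varepsilon)$ of order $\varepsilon^{-1}\log^{-b}(1/\varepsilon)$. Condition (2) needs $b>1$. Given a tight limit, the exact requirement is $b>1/2$ for $a=0$, $b\ge(1-a)/2$ for $0<a<1$, and $b>0$ for $a\ge1$. We also show that in this case the uniform entropy in (3) cannot be replaced by the random entropy used by Nolan and Pollard.

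For empirical processes, the use of a tight limit as a hypothesis goes back to Giné and Zinn (1984) and Talagrand (1987b). Alexander (1987) used it to weaken the envelope condition for Vapnik–Červonenkis classes. Mendelson and Zinn (2006) showed that it suffices by itself for a modified empirical process. For degenerate kernels of order two, Cai and Hu (2026) approximate maxima of finitely many U-statistics by maxima of chaos variables. They assume moments of all orders, and allow the logarithm of the number of kernels to grow like a small power of $n$.

Our method replaces the arguments of a decoupled U-process by Gaussian ones, one at a time. It uses the majorizing measure theorem only for conditionally Gaussian processes, and so needs no geometric description of the classes on which a chaos is bounded.

## 2. Main results.

Convergence in distribution will mean weak convergence in $\ell^\infty(\mathscr F)$ to a tight limit. We use the standard criterion [van der Vaart and Wellner (1996), Theorems 1.5.4 and 1.5.6]. A sequence $Z_n$ of bounded processes converges if and only if its fidis converge and, for each $\delta>0$, there is a finite partition of $\mathscr F$ such that

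$$\limsup_n\mathbb P\Big\{\sup_{f\sim g}|Z_n(f)-Z_n(g)|>\delta\Big\}<\delta.$$

Here $f\sim g$ means that $f$ and $g$ lie in the same cell. Until Theorem 16, $C$ denotes constants that depend at most on $m$ and $a$.

Two lemmas prepare for our maximal inequality. The first converts uniform $\mathscr L^2$ entropy into $\mathscr L^4$ entropy. Bounds of this kind are due to Rudelson and Vershynin (2006). We give a direct proof of the form we need, using the halving argument of Alon, Hanneke, Holzman and Moran (2021).

**LEMMA 6.** *Let $\mathscr U$ be a class of measurable functions with envelope $1$ and uniform entropy at most $H<\infty$. For every probability measure $\nu$ and integer $j\ge1$, there is a partition of $\mathscr U$ into cells of $\mathscr L^4(\nu)$ diameter at most $C2^{-j}$, such that the logarithm of the number of cells is at most*

$$C\sum_{i=1}^j(j-i+1)^2\big(1+H(2^{-i-2})\big).$$

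PROOF. We begin with a local bound. Let $0<\lambda,\beta\le1$. Suppose that $u_0,u_1,\dots,u_M\in\mathscr U$ satisfy

$$\nu\{|u_i-u_0|>2\lambda\}\le\beta/32,\qquad \nu\{|u_i-u_{i'}|>\lambda\}>\beta\quad\text{for }1\le i\ne i'\le M.$$

With $d=1+8H(\lambda/8)$, we claim that

$$\log M\le Cd\log^2(2/\beta).\tag{7}$$

Assume $M\ge2$, and let $v_i$ be $u_i-u_0$ clipped to $[-2\lambda,2\lambda]$. Any two of $v_1,\dots,v_M$ differ by more than $\lambda$ on a set of measure at least $\beta/2$. Sampling from $\nu$, we find $k=\lceil4\beta^{-1}\log M\rceil$ points such that every pair differs by more than $\lambda$ at one of them.

A *test* is a pair $(x,t)$, where $x$ is one of these points and $t$ is one of the eight multiples of $\lambda/2$ in $[-2\lambda,2\lambda)$. A function $v$ answers $0$ if $v(x)\le t$, answers $1$ if $v(x)\ge t+\lambda/2$, and otherwise gives no answer. Any two of the $v_i$ give opposite answers to some test. A family *shatters* a set of tests if it realizes every pattern of zeros and ones on that set.

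A shattered set of $s$ tests involves $s$ distinct points. For the uniform measure on those points, a function in a ball of radius $\lambda/8$ differs from the center by $\lambda/4$ or more at no more than $s/4$ points. The $u_i$ in one such ball therefore realize at most $\sum_{i\le s/4}\binom si\le2^se^{-s/8}$ patterns. Hence $s\le d$.

Put $\Lambda=\log(e+8ek/d)$. For all real $s>0$ we have $\sum_{i\le s}\binom{8k}i\le(e+8ek/s)^s$. Thus at most $e^{d\Lambda}$ sets are shattered.

Write $\operatorname{sh}(\mathscr V)$ for the number of sets, including the empty set, shattered by a nonempty family $\mathscr V$, and put $\operatorname{sh}(\emptyset)=0$. If $\mathscr V_0$ and $\mathscr V_1$ are the subfamilies that answer $0$ and $1$ to a given test, then

$$\operatorname{sh}(\mathscr V)\ge\operatorname{sh}(\mathscr V_0)+\operatorname{sh}(\mathscr V_1),$$

because that test can be added to any set shattered by both.

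Encode $v_i$ as follows. Start with the whole family and visit the tests in a fixed order. At each test predict the answer whose subfamily has the larger value of $\operatorname{sh}$, predicting $0$ in a tie. If $v_i$ gives the opposite answer, record the test and pass to the subfamily with that answer. Otherwise change nothing.

Each record at least halves $\operatorname{sh}$, so there are at most $2d\Lambda$ records. Two functions with the same records meet the same predictions, and so never give opposite answers. The encoding is therefore one-to-one, and $\log M\le2d\Lambda^2$. Thus $y=d^{-1}\log M$ satisfies $y\le2\log^2(9e+32ey/\beta)$, which proves (7).

Now put $\lambda_i=2^{1-i}$ and $\beta_i=32^{i-j}$ for $0\le i\le j$. We construct successively finer partitions. At stage $i$, each cell has a center $u_0$ with $\nu\{|u-u_0|>\lambda_i\}\le\beta_i$ for all its members $u$. At stage $0$ one cell suffices. At stage $i\ge1$, take as new centers within each old cell a maximal family with $\nu\{|u-u'|>\lambda_i\}>\beta_i$ for all distinct members. Inequality (7) gives the asserted number of cells. If $u$ and $u'$ share a final cell, then

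$$\nu|u-u'|^4\le(2\lambda_j)^4+\sum_{i=1}^j2\beta_i(2\lambda_{i-1})^4\le C16^{-j}.\qquad\square$$

The second lemma compares $W$ with the symmetrized empirical process $V_n=n^{-1/2}\sum_{i\le n}\sigma_i\delta_{\xi_i}$, where the $\sigma_i$ are independent random signs. The truncation along chains in its proof comes from Ossiander (1987) and Talagrand (1987b). The unequal weighting of two samples is related to the offset complexities of Liang, Rakhlin and Sridharan (2015).

Define the integer $L$ by $2^L\le2n<2^{L+1}$. Let $B_0,\dots,B_L$ be a partition of $\{1,\dots,2n\}$ with $|B_l|\le2^l$, which may depend measurably on $\xi_1,\dots,\xi_{2n}$. Put

$$|g|_l=\Big(\sum_{i\in B_l}g(\xi_i)^4\Big)^{1/4}.$$

For a finite class $\mathscr G$ containing $0$, let $\eta_{0,l}=\max_{\mathscr G}|g|_l$. For $p\ge1$, let $\eta_{p,l}$ be the least radius for which $\mathscr G$ is covered by at most $\exp(2^{p+1})$ closed $|\cdot|_l$ balls centered in $\mathscr G$.

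**LEMMA 8.** *If $\mathscr G$ is a finite subset of $\mathscr L^2(P)$ containing $0$, then*

$$\mathbb P\max_{\mathscr G}|V_ng|\le C\,\mathbb P\max_{\mathscr G}|Wg|+Cn^{-1/2}\,\mathbb P\sum_{l=0}^L\sum_{p=0}^l2^{3p/4}\eta_{p,l}.$$

PROOF. Write $\gamma=\mathbb P\max|Wg|$, and $\|\cdot\|$ for the $\mathscr L^2(P)$ norm. Define

$$D(\lambda)=\max_{h\in\mathscr G-\mathscr G}\Big[\sum_{i\le n}\{|h(\xi_i)|>\lambda\}-2nP\{|h|>\lambda/3\}\Big]\ge0.$$

We first show that

$$\mathbb P\max|V_ng|\le C\gamma+2n^{-1/2}\int_0^\infty\mathbb PD(\lambda)\,d\lambda.\tag{9}$$

The majorizing measure theorem [Talagrand (1987a); see Talagrand (2005), Chapter 2] gives increasing subsets $\mathscr G_p$, starting from $\mathscr G_0=\{0\}$ and eventually equal to $\mathscr G$, such that

$$\log|\mathscr G_p|\le C2^p\quad\text{and}\quad\sum_p2^{p/2}d_p\le C\gamma\quad\text{for every }g\in\mathscr G.$$

Here $d_p=\|g-g_p\|$, where $g_p$ is a point of $\mathscr G_p$ nearest to $g$, taken to be $g$ when possible. Put

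$$\Delta_p=g_{p+1}-g_p,\qquad t_p=(n2^{-p})^{1/2}\|\Delta_p\|,\qquad A_p=\bigcap_{q\le p}\{|\Delta_q|\le t_q\},$$

and $A_{-1}=X$. Split $g$ into $g'=\sum_p\Delta_pA_p$ and $g''=g-g'$.

As $g$ varies, $(\Delta_p,A_p)$ takes at most $\exp(C2^p)$ values. For $u\ge1$, Bernstein's inequality gives

$$\mathbb P\{|V_n(\Delta_pA_p)|>u2^{p/2}\|\Delta_p\|\}\le2\exp(-u2^p/3).$$

A union bound over these values and over $p$ yields $\mathbb P\max|V_ng'|\le C\gamma$.

By Chebyshev's inequality, $nPA_p^c\le2^{p+1}$. The number of $i\le n$ with $\xi_i\notin A_p$ therefore exceeds $u2^p$ with probability at most $\exp((C-u)2^p)$. By another union bound, there is a random variable $\Theta$ with $\mathbb P\Theta\le C$ such that this number is at most $\Theta2^p$ for all $p$ and $g$.

Put $T_p=2\sum_{q\ge p}(n2^{-q})^{1/2}d_q$ and $T_{-1}=\infty$. The $T_p$ decrease to zero, and $T_p\ge\sum_{q\ge p}t_q$. On $A_{p-1}$ we have $|g''|\le|g-g_p|+T_p$. For positive $\lambda$ in $[T_p,T_{p-1})$ it follows that

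$$\sum_{i\le n}\{|g''(\xi_i)|>2\lambda\}\le\Theta2^{p-1}\{p\ge1\}+18nd_p^2/\lambda^2+D(\lambda).$$

Integrate over $\lambda$, with the convention $0/0=0$, to get

$$\tfrac12\sum_{i\le n}|g''(\xi_i)|\le\Theta\sum_p2^pT_p+18\sum_p\frac{nd_p^2}{T_p}+\int_0^\infty D(\lambda)\,d\lambda.$$

Both sums on the right are at most $Cn^{1/2}\sum_p2^{p/2}d_p$. This proves (9).

To bound $D$, let $I$ contain one index from each pair $\{i,n+i\}$, chosen by independent coin tosses. Write $\mathbb P_I$ for the average over $I$. Jensen's inequality and exchangeability give $\mathbb PD(\lambda)\le\mathbb P\sum_lD_l(\lambda)$, where

$$D_l(\lambda)=\mathbb P_I\max_{h\in\mathscr G-\mathscr G}\Big[\sum_{i\in B_l\cap I}\{|h(\xi_i)|>\lambda\}-2\sum_{i\in B_l\setminus I}\{|h(\xi_i)|>\lambda/3\}\Big].$$

The maximum is split into blocks only after $I$ has been introduced, so the dependence of the blocks on the sample does no harm.

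For every fixed $A\subset\{1,\dots,2n\}$,

$$\mathbb P_I\exp\big[(|A\cap I|-2|A\setminus I|)/3\big]\le1,$$

because $e^{1/3}+e^{-2/3}<2$. The expected maximum of $|A\cap I|-2|A\setminus I|$ over $M$ sets is therefore at most $3\log M$.

For $p\ge1$, approximate each $h$ within $|\cdot|_l$ distance $2\eta_{p,l}$ by one of at most $\exp(2^{p+2})$ functions $h^*$. For $p=0$ use $h^*=0$. Take $A=\{i\in B_l:|h^*(\xi_i)|>2\lambda/3\}$. At most $(6\eta_{p,l}/\lambda)^4$ indices in $B_l$ have $|h-h^*|(\xi_i)>\lambda/3$. Consequently

$$D_l(\lambda)\le C2^p\{p\ge1\}+C(\eta_{p,l}/\lambda)^4.$$

The numbers $\lambda_p=2^{-p/4}\eta_{p,l}$ decrease with $p$. Use the last bound with $p=0$ on $[\lambda_0,\infty)$, and with $p$ on $[\lambda_p,\lambda_{p-1})$ for $1\le p\le l$. Below $\lambda_l$ use $D_l\le2^l$. This gives $\int_0^\infty D_l\le C\sum_{p\le l}2^p\lambda_p$. Substitute in (9). □

We can now bound the increments of a U-process by those of its limit.

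**THEOREM 10.** *Let $\mathscr F$ be a countable class of rank at least $r$ that satisfies* (4) *and* (5) *for some $a\ge0$. There are numbers $\rho_n\to0$ such that, for every $n\ge m$ and every $\mathscr D\subset\mathscr F-\mathscr F$,*

$$\mathbb P\sup_{\mathscr D}|U_n(h)|\le C\,\mathbb P\sup_{\mathscr D}|Q(h)|+\rho_n.$$

*When $a=0$, they also satisfy $\rho_n^2\le C\,P^mF^2\int_0^1\varepsilon(1+H(\varepsilon))^r\,d\varepsilon$.*

PROOF. By monotone convergence we may take $\mathscr D$ finite, with $0\in\mathscr D$.

*Step 1: the entropy condition.* For a sequence indexed by the integers, and for $s\ge1$, put

$$[x]_s=\sup_J\Big(\sum_{i\le J}|x_i|^s(J-i+1)^{-a}\Big)^{1/s}.$$

Terms not otherwise defined are zero. This norm is invariant under shifts, so convolution with a summable sequence is bounded for it.

Let $x_i=4^{-i/r}(1+H(2^{-i-2}))$ for $i\ge1$. By (5), $x_i\to0$. Taking $\delta=2^{-J-3}$ in (5) and using the monotonicity of $H$, we also get $[x]_r<\infty$. The sequence $y_j=\sum_i2^{-|i-j|/r}x_i$ inherits both properties.

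The class $\{f/F:f\in\mathscr F\}$, with $0/0=0$ and envelope $1$, has uniform entropy at most $H$. To see this, reweight a finitely supported measure by $F^{-2}\{F>0\}$. The bound of Lemma 6 for this class is at most $\kappa_j=C_14^{j/r}y_j$, for a suitable constant $C_1>1$. For $j\le0$ we use the trivial partition. Note that

$$2^{1/r}\le\kappa_{j+1}/\kappa_j\le2^{3/r}.$$

For $q\ge0$, let $j(q)$ be the largest integer $j$ with $\kappa_j\le2^q$. Put

$$e_q=2^{-j(q)},\qquad\psi_q=2^{qr/2}e_q,\qquad\bar\psi_l=\sum_{q\ge0}2^{-|l-q|/4}\psi_q.$$

Then $e_0\ge1$, $e_q\downarrow0$ and $\psi_q^2\le Cy_{j(q)}^r$. The map $q\mapsto j(q)$ is at most three-to-one, and $0\le j(J)-j(q)\le r(J-q)+3$ for $q\le J$. Hence

$$\bar\psi_l\to0\quad\text{as }l\to\infty,\qquad[\bar\psi]_2^2\le C[x]_r^r<\infty.\tag{11}$$

*Step 2: nets for the projections.* For $x\in X^k$ let

$$\omega_x=(\delta_{x_1}+P)\otimes\cdots\otimes(\delta_{x_k}+P)\otimes P^{m-k},\qquad F_k(x)=\omega_xF.$$

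By Jensen's inequality, $F_k$ satisfies the analogue of (4), and $P^kF_k^2\le CP^mF^2$. On the null set where $F_k$ is infinite, redefine $F_k$ and all the $\pi_kf$ to be zero.

Where $F_k(x)>0$, the ratio $|\pi_kh(x)|/F_k(x)$ is at most the mean of $|h/F|$ under the probability measure $F\omega_x/F_k(x)$. Given a probability measure $\nu$ on $X^k$, apply Lemma 6 to the $\nu$-mixture of these measures, using any fixed probability measure where $F_k=0$. Pairs of cells induce a partition of $\mathscr D$. Choose a representative of each part. We obtain maps $h\mapsto h_q$ of $\mathscr D$ into itself, with at most $\exp(2^{q+1})$ values, such that

$$\big(\nu|\pi_k(h-h_q)/F_k|^4\big)^{1/4}\le Ce_q.\tag{12}$$

Since $e_0\ge1$, we may take $h_0=0$.

*Step 3: decoupling and the higher projections.* Let $V^1,V^2,\dots$ be independent copies of $V_n$, with empirical measures $P_n^{(1)},P_n^{(2)},\dots$. Then

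$$\mathbb P\max_{\mathscr D}|n^{-k/2}S_n(\pi_kh)|\le C\,\mathbb P\max_{\mathscr D}|V^1\otimes\cdots\otimes V^k(\pi_kh)|.\tag{13}$$

With the sum on the right restricted to distinct indices, this is the decoupling and randomization inequality for completely degenerate kernels [de la Peña and Giné (1999), Theorems 3.1.1 and 3.5.3]. To remove the restriction, color the indices independently and uniformly with $k$ colors. The sum over tuples whose $j$th index has color $j$, for every $j$, is a conditional expectation of the full sum. Its average over colorings is $k^{-k}$ times the restricted sum.

We also use hypercontractivity. For a polynomial of degree $k$ in independent signs and Gaussian variables, or an $\mathscr L^2$ limit of such polynomials, the $\mathscr L^t$ norm is at most $t^{k/2}$ times the $\mathscr L^2$ norm when $t\ge2$.

Let $r<k\le m$ and condition on the samples. Put $\mu=P_n^{(1)}\otimes\cdots\otimes P_n^{(k)}$, and apply (12) with $\nu$ proportional to $F_k^2\mu$. Then $\pi_k(h-h_q)$ has $\mathscr L^2(\mu)$ norm at most $Ce_q(\mu F_k^2)^{1/2}$.

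There are at most $\exp(2^{q+3})$ links $h_{q+1}-h_q$. For $q<L$, bound the expected maximum over these links by hypercontractivity with $t=2^{q+3}$. For $h-h_L$ use $|V^1\otimes\cdots\otimes V^k(g)|\le n^{k/2}\mu|g|$. The right side of (13) is then at most $C(P^mF^2)^{1/2}\sum_{q\le L}2^{qk/2}e_q$.

In Hoeffding's decomposition

$$U_n(h)=n^{r/2}\sum_{k=r}^m\binom mk\frac{S_n(\pi_kh)}{(n)_k},$$

a term with $k>r$ therefore has expected maximum at most

$$C(P^mF^2)^{1/2}\sum_{q\le L}2^{(q-L)(k-r)/2}\psi_q\le C(P^mF^2)^{1/2}\bar\psi_L.$$

This tends to zero by (11).

*Step 4: the leading projection.* Let $W^1,\dots,W^r$ be independent copies of $W$, independent of the $V^j$. For $0\le j\le r$ define

$$Z_j(h)=V^1\otimes\cdots\otimes V^j\otimes W^{j+1}\otimes\cdots\otimes W^r(\pi_rh).$$

By polarization, $Z_0(h)$ equals $r^{r/2}/r!$ times the average, over signs $s_1,\dots,s_r$, of $s_1\cdots s_r$ times the multiple integral of $\pi_rh$ for the isonormal process $r^{-1/2}\sum s_jW^j$. Hence $\mathbb P\max|Z_0|\le C\,\mathbb P\max|Q|$.

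Fix $j\ge1$, and write the $j$th argument of each kernel first. Let $Y$ be the tensor product of the other $r-1$ factors of $Z_j$, and put

$$\mu=P_n^{(1)}\otimes\cdots\otimes P_n^{(j-1)}\otimes P^{r-j}.$$

Given the samples, $Y(g)$ is a chaos of degree $r-1$ with second moment $\mu g^2$. When $r=1$, both $Y$ and $\mu$ act as the identity.

Take jointly measurable versions of $g_h(x)=Y(\pi_rh(x,\cdot))$, with $g_0=0$. Almost surely they belong to $\mathscr L^2(P)$, and

$$Z_j(h)=V^j(g_h),\qquad Z_{j-1}(h)=W^j(g_h).$$

These identities are clear for finite sums of product kernels, and they extend by $\mathscr L^2$ approximation.

Extend the sample of $V^j$ to $2n$ observations, denoted here by $\xi_1,\dots,\xi_{2n}$. Put $G_i^2=\mu F_r^2(\xi_i,\cdot)$, and let $G_{(1)}\ge G_{(2)}\ge\cdots$ be the ordered values. Let $B_l$ consist of the indices whose ranks lie in $[2^l,2^{l+1})$. Condition on the variables defining $Y$, and apply Lemma 8 to $\{g_h:h\in\mathscr D\}$ with these blocks.

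To estimate the resulting radii, condition instead on all the samples, and write $\mathbb P'$ for the conditional expectation. Fix $l$. The measure

$$\sum_{i\in B_l}G_i^2\,F_r^2\cdot(\delta_{\xi_i}\otimes\mu)$$

has total mass $\sum_{B_l}G_i^4\le2^lG_{(2^l)}^4$. If the mass is zero, so are the radii. Otherwise let $\nu$ be the normalized measure. The Cauchy–Schwarz inequality and (12) give

$$\sum_{i\in B_l}\big[\mu|\pi_r(h-h_q)(\xi_i,\cdot)|^2\big]^2\le\Big(\sum_{i\in B_l}G_i^4\Big)\nu|\pi_r(h-h_q)/F_r|^4\le C2^lG_{(2^l)}^4e_q^4.$$

For $t\ge4$, Minkowski's inequality and hypercontractivity now show that

$$\big(\mathbb P'|g_{h_{q+1}}-g_{h_q}|_l^t\big)^{1/t}\le Ct^{(r-1)/2}2^{l/4}G_{(2^l)}e_q.$$

Take $t=2^{q+3}$ to bound the maximum over $h$. Because $\mathscr D$ is finite, $|g_h-g_{h_q}|_l=0$ almost surely for large $q$. Summing over the links with $q\ge p$ gives

$$\mathbb P'\eta_{p,l}\le C2^{l/4}G_{(2^l)}\sum_{q\ge p}2^{-q/2}\psi_q.$$

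It follows that

$$\sum_{p\le l}2^{3p/4}\mathbb P'\eta_{p,l}\le C2^{l/4}G_{(2^l)}\sum_q2^{3\min(q,l)/4-q/2}\psi_q\le C2^{l/2}G_{(2^l)}\bar\psi_l.$$

Thus Lemma 8 yields

$$\mathbb P\max|Z_j|\le C\,\mathbb P\max|Z_{j-1}|+C\,\mathbb PR_{n,j},\qquad R_{n,j}=\sum_{l=0}^L\bar\psi_l\,(2^l/n)^{1/2}G_{(2^l)}.\tag{14}$$

*Step 5: the remainder.* The variable $R_{n,j}$ does not depend on $\mathscr D$. We show that $\mathbb PR_{n,j}\to0$. For every nonnegative nondecreasing function $\phi$,

$$\sum_l2^l\phi(G_{(2^l)})\le2\sum_i\phi(G_i).$$

Fix an integer $J$. By the Cauchy–Schwarz inequality, the terms of $R_{n,j}$ with $l>L-J$ have total expectation at most

$$C(P^mF^2)^{1/2}\Big(\sum_{L-J<l\le L}\bar\psi_l^2\Big)^{1/2},$$

which tends to zero. The other terms sum to at most $[\bar\psi]_2\Sigma^{1/2}$, where

$$\Sigma=\sum_{0\le l\le L-J}(L-l+1)^a(2^l/n)G_{(2^l)}^2.$$

Let $\Phi(t)=t\log^a(e+t)$, a convex function. Separate the terms of $\Sigma$ according to whether $G_{(2^l)}^2\le2^{(L-l)/2}$. This gives

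$$\mathbb P\Sigma\le2\sum_{k\ge J}(k+1)^a2^{-k/2}+C\,\mathbb P\,\Phi(G_1^2)\{G_1^2>2^{J/2}\}.$$

By Jensen's inequality, $\Phi(G_1^2)\le\mu\Phi(F_r^2(\xi_1,\cdot))$. The right side is a conditional expectation of a variable distributed as $\Phi(F_r^2)$ under $P^r$, so it is uniformly integrable in $n$. Hence $\sup_n\mathbb P\Sigma\to0$ as $J\to\infty$, and $\mathbb PR_{n,j}\to0$.

Iterate (14) and combine the result with Step 3 to obtain the inequality of the theorem. When $a=0$, the Cauchy–Schwarz inequality bounds each of the remainders by $C(P^mF^2)^{1/2}[\bar\psi]_2$. The last assertion then follows from (11). □

**THEOREM 15.** *Let $\mathscr F$ be a countable class of symmetric kernels on $X^m$ of rank at least $r$. Suppose that* (4) *and* (5) *hold for some $a\ge0$. In particular, it is enough that*

(i) *$P^mF^2<\infty$ and $\int_0^1\varepsilon H(\varepsilon)^r\,d\varepsilon<\infty$; or*

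(ii) *$P^mF^2\log^a(e+F)<\infty$ for some $a>1$, and $H(\varepsilon)=o(\varepsilon^{-2/r})$.*

*Then $U_n$ converges in distribution in $\ell^\infty(\mathscr F)$ if and only if $Q$ is tight. In that case the limit is $Q$.*

PROOF. Any limit has the fidis of $Q$, which proves necessity.

Suppose that $Q$ is tight, and let $0<\delta<9^{-r}/4$. Apply the criterion at the start of this section to the constant sequence $Q$. It gives a finite partition for which $\mathscr D=\{f-g:f\sim g\}$ satisfies $\mathbb P\{\sup_{\mathscr D}|Q|>\delta\}<\delta$.

Let $Z$ be the maximum of $|Q|$ over a finite subset of $\mathscr D$. Hypercontractivity for vector-valued Gaussian chaos gives $\mathbb PZ^4\le9^r(\mathbb PZ^2)^2$ [de la Peña and Giné (1999), Section 3.2]. By the Paley–Zygmund inequality,

$$\mathbb P\{Z^2\ge\tfrac12\mathbb PZ^2\}\ge9^{-r}/4.$$

Hence $\mathbb PZ^2\le2\delta^2$, and $\mathbb P\sup_{\mathscr D}|Q|\le2\delta$. Theorem 10 now gives $\limsup\mathbb P\sup_{\mathscr D}|U_n|\le C\delta$. Since $\delta$ is arbitrary, Markov's inequality verifies the criterion for $U_n$. □

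The theorem can be combined with any other sufficient condition, including the random entropy conditions of Nolan and Pollard. Suppose that $\mathscr F\subset\mathscr F_1+\mathscr F_2$, that both classes have rank at least $r$, that $U_n$ converges on $\mathscr F_1$, and that $\mathscr F_2$ satisfies (4) and (5). Fix decompositions $f=f_1+f_2$. If $Q$ is tight on $\mathscr F$, then $Q(f_2)=Q(f)-Q(f_1)$ is a tight process. The proof just given applies to the subclass $\{f_2\}$, so $U_n$ converges on $\mathscr F$.

We turn to optimality. Say that a positive function $H_0$ on $(0,1]$ has *regular growth* if, for some $0<\alpha\le\beta$, the function $\varepsilon^\alpha H_0(\varepsilon)$ is nonincreasing and $\varepsilon^\beta H_0(\varepsilon)$ is nondecreasing.

**THEOREM 16.** *Let $1\le r\le m$ and $a\ge0$. Suppose that $H_0$ has regular growth and does not satisfy* (5). *Then there are a distribution $P$ and a countable class of symmetric kernels of order $m$ and rank at least $r$ such that* (4) *holds, $H\le H_0$ on $(0,1]$ and $Q$ is tight, but $U_n$ does not converge in distribution.*

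PROOF. It suffices to treat $m=r$. For larger $m$, replace each kernel, and the envelope, by its average over the $r$-element subsets of the arguments, denoted by a bar. This preserves $U_n$, $Q$ and (4). It does not increase $H$: use the inequality

$$(\bar f-\bar g)^2\le\bar F\,\overline{(f-g)^2/F},$$

and cover the original class for the measure $\phi\mapsto\mu\big(\bar F\,\overline{\phi\{F>0\}/F}\big)$.

Let $C_0$ be a large constant. For all sufficiently large $p$, say $p\ge p_0$, define $\varepsilon_p<1$ by $H_0(\varepsilon_p)=C_02^p$, and put $\theta_p=2^{pr/2}\varepsilon_p$. Regular growth gives

$$2^{1/\beta}\le\varepsilon_p/\varepsilon_{p+1}\le2^{1/\alpha}.$$

On $[\varepsilon_{p+1},\varepsilon_p]$ the function $\varepsilon^2H_0(\varepsilon)^r$ is comparable to $\theta_p^2$. Failure of (5) therefore implies that either $\theta_p\not\to0$, or $\theta_p\to0$ and $[\theta]_2=\infty$.

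In each case our class will have $H(\varepsilon_{p_0})=0$ and $H(\varepsilon_q)\le C2^q$, with $C$ depending only on $r$ and $\alpha$. Taking $C_0\ge2C$ then gives $H\le H_0$.

Let $P$ be uniform on $X=[0,1)\times\{-1,1\}$. Identify an interval $A$ with $A\times\{-1,1\}$, and put $\chi_A(t,s)=s\{t\in A\}$. We shall choose intervals $A_p$ and divide each into $M_p$ equal subintervals, called atoms. Let $\mathscr U_p$ consist of all sums $\sum\pm\chi_A$ over at most $2^p$ distinct atoms of $A_p$.

The sets $\{u=1\}$, and likewise the sets $\{u=-1\}$, form a class of Vapnik–Červonenkis dimension at most $2^p$. The covering bound for such classes [Haussler (1995)] gives

$$\log N(\varepsilon,\nu,\mathscr U_p,1)\le C2^p\log(2/\varepsilon),\qquad0<\varepsilon\le1,\tag{17}$$

for every probability measure $\nu$, whatever the value of $M_p$. On the other hand, as $M_p\to\infty$, both $\max_{\mathscr U_p}Pu^2$ and all positive moments of $\max_{\mathscr U_p}|Wu|$ tend to zero.

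*Case 1: $\theta_p\ge c>0$ for infinitely many $p$.* Take $A_p=[0,1)$, $F=1$ and $\mathscr F=\bigcup_{p\ge p_0}\mathscr F_p$, where $\mathscr F_p=\{\varepsilon_pu^{\otimes r}:u\in\mathscr U_p\}$.

For a probability measure on $X^r$, the $\mathscr L^2$ distance between $u^{\otimes r}$ and $v^{\otimes r}$ is at most $r$ times the distance between $u$ and $v$ for the average marginal. At radius $\varepsilon_q$, the zero function covers every $\mathscr F_p$ with $p\ge q$. Apply (17) to the others to obtain $H(\varepsilon_q)\le C2^q$.

The variable $I_r(u^{\otimes r})$ is a polynomial in $Wu$ and $Pu^2$ without constant term. Choose $M_p$ so large that $\mathbb P\max_{\mathscr F_p}|Q|\le2^{-p}$, and that $n=2^p$ observations fall in distinct atoms with probability at least $1/2$. Then $Q$ is an almost sure uniform limit of finite dimensional processes, and so it is tight.

When the observations fall in distinct atoms, some $u\in\mathscr U_p$ equals $1$ at all of them. The corresponding kernel has $U_n(f)=\theta_p$. If $U_n$ converged, the portmanteau theorem would give

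$$\mathbb P\Big\{\sup_{p\ge q}\max_{\mathscr F_p}|Q|\ge c\Big\}\ge\tfrac12\quad\text{for every }q,$$

which is false.

*Case 2: $\theta_p\to0$ and $[\theta]_2=\infty$.* For $k\ge1$, choose successive disjoint finite sets $J_k$ of integers $p\ge p_0$, and integers $L_k\ge\max J_k+k+2$, such that

$$s_k^2=\sum_{p\in J_k}\theta_p^2/w_p\ge16^k,\qquad\text{where }w_p=(L_k-p+1)^a.$$

This is possible because deleting a fixed number of terms changes the sums defining $[\theta]_2$ by a bounded amount. From now on $p$ ranges over $\bigcup J_k$. Put $n_k=2^{L_k}$, and for $p\in J_k$ put

$$\tau_p=\frac{2^{-k}\theta_p}{w_ps_k},\qquad b_p=\tau_p(n_k/2^p)^{1/2}.$$

Then $\sum_{J_k}w_p\tau_p^2=4^{-k}$ and $\sum_{J_k}\tau_p\theta_p\ge2^k$.

Take disjoint intervals $A_p\subset[0,\frac12)$ of lengths $2^p/n_k$; the choice of $L_k$ leaves room for them. Divide $[\frac12,1)$ into $2^p$ equal intervals, and let $\mathscr V_p$ consist of all sums $\sum\pm\chi_A$ over all of these intervals. Let $\mathscr F$ consist of the kernels

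$$f(x)=\sum_p\varepsilon_pb_p\sum_{j=1}^ru_p(x_j)\prod_{i\ne j}v_p(x_i),\qquad u_p\in\mathscr U_p,\quad v_p\in\mathscr V_p,\tag{18}$$

with only finitely many nonzero $u_p$. They are symmetric and completely degenerate.

The $p$th term vanishes outside the set $X_p$ of points with one coordinate in $A_p$ and all others in $[\frac12,1)$. These sets are disjoint, so $F=\sum b_pX_p$ is an envelope. Since $b_p\le2^{(L_k-p)/2}$,

$$P^rF^2\log^a(e+F)\le C\sum_pw_p\tau_p^2<\infty.$$

To cover $\mathscr F$ for a measure $\mu$ at radius $\varepsilon_q$, drop the terms with $p\ge q$. For $p<q$, keep $v_p$ and approximate $u_p$ within $\varepsilon_q/\varepsilon_p$. Here distance is measured for the distribution, under $\mu(\cdot\mid X_p)$, of the coordinate that lies in $A_p$; sets $X_p$ of measure zero are ignored. The squared error is at most $\varepsilon_q^2\mu F^2$. By (17),

$$H(\varepsilon_q)\le C\sum_{p<q}2^p(q-p+1)\le C2^q.$$

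The $p$th term of (18) contributes $r\varepsilon_pb_pW(u_p)I_{r-1}(v_p^{\otimes(r-1)})$ to $Q(f)$. Choose $M_p$ so large that the expected maximum modulus of this contribution is at most $2^{-p}$. Then $Q$ is tight, as before. Require also that, with probability at least $1-2^{-p}$, no two of the first $n_k$ observations share an atom of $A_p$.

Now let $n=n_k$ and $p\in J_k$. The number of observations in $A_p$ is binomial with mean $2^p$. Outside an event of probability $C2^{-p}$, some $u_p$ therefore has $S_n(u_p)\ge2^{p-1}$. Next consider

$$z_p=\max_{v\in\mathscr V_p}n^{-1/2}S_n(v)=n^{-1/2}\sum_A|S_n(\chi_A)|.$$

Each $S_n(\chi_A)$ has second moment $s=n2^{-p-1}\ge1$ and fourth moment at most $4s^2$. Its first absolute moment is thus at least $s^{1/2}/2$, and $\mathbb Pz_p\ge2^{p/2}/3$. The Efron–Stein inequality gives $\operatorname{var}z_p\le2$. Hence $z_p\ge2^{p/2}/4$ outside an event of probability $C2^{-p}$.

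Let $v_p$ attain the maximum. By Newton's identities, $n^{-(r-1)/2}S_n(v_p^{\otimes(r-1)})$ is a monic polynomial of degree $r-1$ in $z_p$. Its coefficients are bounded, since $|n^{-j/2}\sum_iv_p(\xi_i)^j|\le1$ for $j\ge2$. For large $p$, on the same event, it is therefore at least $c2^{p(r-1)/2}$, with $c>0$ depending only on $r$.

Because $u_p$ and $v_p$ have disjoint supports, the $p$th term of (18) contributes to $n^{-r/2}S_n(f)$ the amount

$$r\varepsilon_pb_p\,n^{-r/2}S_n(u_p)S_n(v_p^{\otimes(r-1)})\ge\tfrac12c\,\tau_p\theta_p.$$

Make these choices for all $p\in J_k$, and take $u_p=0$ otherwise. With probability tending to one, $\sup_{\mathscr F}U_{n_k}(f)\ge c2^{k-1}$. So $U_n$ does not converge. □

The same construction shows why we work with uniform entropy. Let $m=r=2$. Let $T_n$ be the random measure of Nolan and Pollard, normalized to have mass one. All that matters is that it is an average of point masses at pairs $(\xi_i,\xi_j)$ with $i\ne j$.

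In (18) take $\varepsilon_p=2^{-p}/p$ and $\tau_p=1$, with $\sum_{J_k}1/p\ge2^k$ and $L_k=\max J_k+k+2$. As in Case 2, $Q$ is tight and $\sup U_{n_k}\to\infty$ in probability. The envelope $F=1+\sum\varepsilon_pb_pX_p$ is square integrable.

Approximate $u_p$ within $4^{p-q}$ for $p<q$, and drop the other terms. This gives at most $\exp(C2^q)$ functions, which cover $\mathscr F$ in $\mathscr L^2(T_n)$ at a radius $\delta_q$ satisfying

$$\delta_q^2=\sum_p\min(1,16^{p-q})\varepsilon_p^2b_p^2\,T_nX_p,\qquad\mathbb P\delta_q^2\le C4^{-q}q^{-2}.$$

Since $F\ge1$ and $\delta_q\downarrow0$, for every $J\ge1$ we have

$$\sup_n\mathbb P\int_0^\gamma\varepsilon\log^2N(\varepsilon,T_n,\mathscr F,F)\,d\varepsilon\le C4^J\gamma^2+C/J.$$

The left side is finite and tends to zero with $\gamma$. Thus the random analogue of (3), even together with a tight limit, does not imply convergence.

For an application, return to the directional statistics considered by Nolan and Pollard. Let $P$ be uniform on the circle. Let $\Psi$ be a countable class of even measurable functions with mean zero, bounded by $1$. The kernels $f_\phi(x,y)=\phi(x-y)$ are degenerate, and we give them the envelope $1$. Suppose that $\varepsilon H(\varepsilon)\to0$ and that, for some $K$ and some $\beta>0$,

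$$P|\phi(\cdot+t)-\phi|^2\le K|t|^{2\beta}\quad\text{for all }\phi\in\Psi\text{ and all }t.$$

In terms of Fourier coefficients and independent standard normal variables, the limit is

$$Q(f_\phi)=\sum_{k\ne0}\hat\phi(k)(W_k^2-1).$$

Let constants now depend on the class. Parseval's identity, with $t=2^{-j}$, shows that the coefficients with $2^j\le|k|<2^{j+1}$ have $\ell^2$ norm at most $C2^{-j\beta}$. Their $\ell^2$ entropy at radius $\varepsilon$ is at most $C/\varepsilon$. By symmetrization, the contraction principle and Dudley's entropy bound, this block contributes to $\mathbb P\sup|Q|$ at most

$$C\,\mathbb P\max_{2^j\le|k|<2^{j+1}}|W_k^2-1|\int_0^{C2^{-j\beta}}\varepsilon^{-1/2}\,d\varepsilon\le C(j+1)2^{-j\beta/2}.$$

These bounds are summable, so $Q$ is tight. By Theorem 15(ii), $n^{-1}S_n$ converges in distribution to $Q$.

For example, let $\Psi$ consist of all finite sums $\sum_{j=1}^kj^{-1}2^{-j}\phi_j$. Here $\phi_j$ is the even extension of a sum, with arbitrary signs, of the $2^j$ Haar functions of height one at level $j$ on $[0,\pi)$. The smoothness condition holds with $\beta=1/2$. Both $H(\varepsilon)$ and $\log N(\varepsilon,P^2,\mathscr F,1)$ are of order $1/(\varepsilon\log(1/\varepsilon))$. The upper bound comes from truncating the sum, and the lower bound from varying the signs at one level. Condition (2) therefore fails. So does the covering integral condition in Theorem 7 of Nolan and Pollard, by the strong law for U-statistics and Fatou's lemma. The functional limit theorem nevertheless holds.
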